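\documentclass{article}
\usepackage[margin=1.2in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pred}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\env}{\bar\psi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Minimax Regret of Online Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online boosting algorithm turns a learner for linear losses over a base class into a learner for richer losses and richer comparators. We determine how well this can be done for an arbitrary bounded loss and an arbitrary Lipschitz way of combining base functions, with no convexity assumption on either. With $N$ calls to the base learner per round, the optimal regret is $V_NT+o(T)$, where $V_N$ is the value of a one-round game in which the learner tosses $N$ coins. For binary base classes of size $M$ we also find the optimal rate of convergence, with its leading constant. The regret is $T\,U(\ln M/T)$, where $U(\delta)$ is the largest advantage that the comparator can have when each of its base functions carries at most $\delta$ nats of information about the outcome. When $\ln M\gg\ln^2T$, this rate is optimal among all protocols in which the class is divided among several parties who exchange $M^{o(1)}$ bits. Finally, under the sparse LPN assumption, an efficient booster cannot improve on $\lim_N V_N=U(0)$ even if it is given the source code of the base learner.
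\end{abstract}

\section{Introduction}

Boosting builds a learner for a complicated class of predictors out of a learner for a simple one. In gradient boosting~\citep{Friedman01}, the complicated predictors are linear combinations of base functions and the loss is convex.

\citet{BHKL15} brought gradient boosting to the online setting. They defined an online boosting algorithm as any reduction that makes $N$ calls per round to a base learner for linear losses and competes with a richer class of functions under a richer class of losses. They gave such reductions for the convex hull and for the span of the base class, under smooth convex losses. For the convex hull and the squared loss they showed that regret $\Omega(T/N)$ is unavoidable, and they asked what is optimal for the span.

Their definition raises a broader question: \emph{how much richer can the comparators and the losses be, and at what price?} A booster might try to compete with products, thresholds or vectors of base functions. Its loss might be the zero-one loss or a structured loss. It is also free to use the base learner in ways that look nothing like gradient descent. The obstacle here is not statistical, since a learner that can inspect a class of $M$ functions can simply run Hedge on all $M^k$ tuples of them. What is at issue is the power of the reduction.

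This paper answers the question for every loss and every rule for combining $k$ base functions. Our first result (Theorem~\ref{thm:calls}) gives the exact limiting average regret for each budget $N$. It is the value $V_N$ of a one-round statistical game, and it is attained by applying a decision rule to samples from a gradient boosting ensemble.

Our second result (Theorem~\ref{thm:rate}) gives the regret at a finite horizon, including the leading constant, by a single mutual information formula. The formula covers linear regret, $\sqrt T$ rates and mistake bounds alike. The lower bound does not rely on an unhelpful base learner. It allows the base class to be divided among computationally unbounded parties that run any protocol they like, subject only to a generous limit on communication.

Our third result (Theorem~\ref{thm:code}) drops the black-box restriction altogether. Under a standard cryptographic assumption, reading the code of the base learner does not improve the limiting value.

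The formulas can often be evaluated (Section~\ref{sec:examples}). They give the sharp dependence on $N$ for the span under the squared loss. They show that under linear losses no nonaffine rule of combination can be boosted, and that submodularity marks the boundary for multi-label losses. They also give the sharp mistake bound for every $r$-of-$k$ threshold of base functions.

\subsection{Related Work}

Sharp results for online boosting have been proved one task at a time. \citet{BKL15} found the optimal order of $N$ for classification with an edge, by adapting boost-by-majority~\citep{Freund95}. Later algorithms cover agnostic classification~\citep{BCHM20}, online convex optimization~\citep{HS21} and probability forecasting~\citep{NR26}. In the batch setting, \citet{Bressan26} characterize which guarantees on the mistakes of a weak learner can be boosted. We are not aware of a published minimax theorem for general losses and comparators, or of one that is exact in $N$ for regression.

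The closest general positive results come from multicalibration. It yields good predictions for all convex losses~\citep{GKRSW22}, and it competes with any class for which a relative weak learning condition holds~\citep{GHKRS23}. \citet{CGGGRS25} use such a condition when the features are divided between two parties. Our function $U$ can be viewed as the exact quantitative form of a weak learning condition. On the negative side, the limitations of convex surrogates are well studied~\citep{LS10,BLSS12}, but those bounds concern particular families of algorithms.

We borrow several techniques. The Frank--Wolfe cascade in Algorithm~\ref{alg:calls} and its analysis are from~\citep{BHKL15}, as is the idea of making Hedge on random functions behave like a biased coin. Hiding planted functions from an oracle is a standard device; see~\citep{Okoroafor26} for a recent use. Distributions with matching marginals play a similar role in the sketching dichotomy for constraint satisfaction~\citep{CGSV21}. Algorithm~\ref{alg:rate} uses the duality between information ratios~\citep{RV16} and mirror descent~\citep{LG21}. Its lower bound combines soft covering~\citep{Wyner75} with a rectangle argument of the kind used for set disjointness~\citep{Razborov92}; \citet{DS18} prove related bounds for detecting correlations. The base learner of Section~\ref{sec:code} exploits the fact that planted constraint problems become easy given a correlated assignment~\citep{BQ09}.

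\section{Setup}

An adversary fixes a sequence of examples $x_t\in\X$ and outcomes $y_t\in\Y$, for $t=1,\dots,T$, where $\Y$ is finite and $T\ge2$. In round $t$ the learner sees $x_t$, makes a possibly random prediction $a_t$ in a compact set $\Pred$, sees $y_t$, and suffers $\ell(a_t,y_t)$. The loss $\ell:\Pred\times\Y\to[0,1]$ is continuous, which is no restriction if $\Pred$ is finite. For a distribution $\alpha$ on $\Pred$ we write $\ell(\alpha,y)$ for the expected loss.

\paragraph{Base learners.}
Let $\F$ be a class of functions $\X\to[-1,1]$. A copy of the base learner $\A$ can be \emph{queried} on an example $x$, and \emph{updated} with a pair $(x,g)$, where $g\in[-1,1]$. Its answer $\A(x)\in[-1,1]$ depends on $x$, on the updates received so far, on a private seed, and on fresh random bits. It has regret $R$, a nondecreasing function, if for every fixed sequence of updates $(x_i,g_i)$ it satisfies
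\[
\E\sum_{i=1}^n g_i\A(x_i)\ \le\ \inf_{f\in\F}\sum_{i=1}^n g_if(x_i)+R(n).
\]
Here $\A(x_i)$ is the answer given just before the $i$th update. By linearity, the same bound holds for the convex hull $\CH(\F)$.

A \emph{booster} knows $T$ and $R$, but not $\F$, and may keep any number of copies of $\A$. A \emph{call} queries one copy on an example that has already arrived. It also entitles the booster to update that copy once with that example, then or later. The booster may make $N$ calls per round.

\paragraph{Tasks.}
A \emph{task} consists of the loss $\ell$, an integer $k$, a range $Z$ that is either $\{\pm1\}$ or $[-1,1]$, and a comparator loss $\psi:Z^k\times\Y\to\R$. We assume that $\psi(\cdot,y)$ is $L$-Lipschitz in the $1$-norm, with $L\ge1$. The regret of the booster is
\[
R'(T)\ =\ \E\sum_{t=1}^T\ell(a_t,y_t)-\inf_{f}\sum_{t=1}^T\psi(f(x_t),y_t),
\]
where $f=(f_1,\dots,f_k)$ ranges over tuples of $Z$-valued functions in $\CH(\F)$. When $Z=\{\pm1\}$, these are the binary members of $\F$. The main case is $\psi(z,y)=\ell(\varphi(z),y)$, which means competing with all predictors $\varphi(f_1,\dots,f_k)$. Other choices of $\psi$ express margin conditions and competitive ratios.

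\paragraph{The coin game.}
For $\mu\in[-1,1]^k$, the convex envelope of $\psi$ is
\[
\env(\mu,y)\ =\ \min\{\E\,\psi(z,y):\ z\text{ is a random element of }Z^k\text{ with }\E z=\mu\}.
\]
By compactness and Carath\'eodory's theorem, a finitely supported law attains the minimum. Think of $\mu$ as describing $k$ coins with values $\pm1$, where coin $j$ has mean $\mu_j$. An \emph{$N$-coin rule} $d$ is a randomized procedure that makes at most $N$ tosses, choosing the coins adaptively, and then outputs a prediction. Let $r_d(\mu,y)$ be its expected loss on outcome $y$, and define
\[
V_N\ =\ \inf_d\ \max_{\mu,y}\ \big[r_d(\mu,y)-\env(\mu,y)\big].
\]
If the learner is told $\mu$, the value is
\begin{equation}\label{eq:vinf}
V_\infty\ =\ \max_\mu\min_\alpha\max_y\big[\ell(\alpha,y)-\env(\mu,y)\big]
\ =\ \max_{\mu,p}\Big[\min_a\E_{y\sim p}\,\ell(a,y)-\E_{y\sim p}\,\env(\mu,y)\Big].
\end{equation}
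Here $p$ ranges over distributions on $\Y$, and the second equality is the minimax theorem.

\paragraph{The information function.}
Consider a finitely supported random triple $(w,y,z)$, where $w$ is arbitrary side information, $y\in\Y$ and $z\in Z^k$. Let $u_j$ be a \emph{rounding} of $z_j$, that is, a fresh random sign with mean $z_j$. The advantage of the comparator over a learner that sees only $w$ is
\[
\adv(w,y,z)\ =\ \E\min_a\E[\ell(a,y)\mid w]-\E\,\psi(z,y).
\]
Measuring conditional mutual information in nats, define
\[
U(\delta)\ =\ \sup\{\adv(w,y,z):\ I(u_j;y\mid w)\le\delta\ \text{ for }j=1,\dots,k\}.
\]
The constraint applies to one coordinate at a time. Together, the coordinates may determine $y$.

\begin{lemma}\label{lem:basic}
Every task has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $\env(\cdot,y)$ is convex and $L$-Lipschitz in the $1$-norm.
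\item Some rule attains $V_N$. There is a finitely supported distribution $\Pi$ of $(\mu,y)$ such that $\E_\Pi[r_d-\env]\ge V_N$ for every $N$-coin rule $d$.
\item $V_\infty\le V_N\le V_\infty+kL/\sqrt{\lfloor N/k\rfloor}$ for $N\ge k$.
\item $U$ is concave and nondecreasing, and $V_\infty\le U(\delta)\le V_\infty+kL\sqrt{2\delta}$.
\end{enumerate}
\end{lemma}

\section{Online Boosting Algorithms}

Algorithm~\ref{alg:calls} is optimal for a given number of calls. It trains a large gradient boosting ensemble on a small random subsample of the data. The training loss is the smoothed envelope
\begin{equation}\label{eq:moreau}
\Phi_y(v)\ =\ \min_{\mu\in[-1,1]^k}\Big[\env(\mu,y)+\frac\beta2\|v-\mu\|_2^2\Big].
\end{equation}
The ensemble is too large to be evaluated with $N$ calls. However, one call to a random member yields a coin whose mean is the output of the ensemble, and the algorithm passes such coins to an optimal rule.

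\begin{algorithm}[h]
\caption{Boosting with $N$ calls per round}\label{alg:calls}
\begin{algorithmic}[1]
\REQUIRE A rule $d$ attaining $V_N$, a number of stages $K$, a block length $B$.
\STATE Let $\beta=L\sqrt K/4$ and $\eta_i=\frac2{i+1}$. Create copies $\A^{i,j}$ for $i\in[K]$ and $j\in[k]$.
\FOR{each of the $\lfloor T/B\rfloor$ blocks of $B$ consecutive rounds}
\IF{a pair $(x,y)$ was stored in the previous block}
\STATE Predict arbitrarily for $\lceil kK/N\rceil$ rounds, and use their calls as follows, with $v^0=0$.
\FOR{$i=1$ {\bfseries to} $K$}
\STATE Query $h^i=(\A^{i,j}(x))_{j\in[k]}$ and set $v^i=(1-\eta_i)v^{i-1}+\eta_ih^i$.
\STATE Update each $\A^{i,j}$ with $(x,\ \partial_j\Phi_y(v^{i-1})/L)$.
\ENDFOR
\ENDIF
\STATE In each remaining round $t$ of the block, predict by running $d$. To toss coin $j$, draw $i\in[K]$ with probability $\frac{2i}{K(K+1)}$ and round $\A^{i,j}(x_t)$.
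\STATE Store $(x_t,y_t)$ for a uniformly random round $t$ of the block.
\ENDFOR
\STATE Predict arbitrarily in any rounds that are left.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:calls}
Fix a task and a budget $N\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $1\le R(T)\le T$, then with suitable $K$ and $B$, Algorithm~\ref{alg:calls} has
\[R'(T)\ \le\ V_NT+10kL\,T^{3/4}R(T)^{1/4}.\]
\item For every booster and every $T$, there are a finite class $\F$, closed under negation and containing zero, and a sequence of examples and outcomes, such that
\[R'(T)\ \ge\ V_NT-2N^2\sqrt T-3.\]
The base learner is Hedge on $\F$, and $R(T)=O(\sqrt T\ln(kNT))$.
\end{enumerate}
\end{theorem}

Thus the minimax regret is $V_NT+o(T)$ whenever the promised regret of the base learner satisfies $\sqrt T\ln T\ll R(T)\ll T$.

We next ask how quickly the average regret can approach $V_\infty$ when calls are plentiful. We allow a much more general form of access to the base class. Let $\F$ be a list of at most $M$ functions $\X\to\{\pm1\}$, divided into $S$ \emph{shards}. Each shard is known only to its owner, who has unlimited computing power and sees the examples and outcomes as they are revealed. In a \emph{protocol}, the owners write bits on a common board, and each prediction is determined by the board, the data revealed so far, and random bits. Such a protocol can run Hedge or empirical risk minimization over $\F$, for example, because each owner need only report a summary of its own shard.

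Algorithm~\ref{alg:rate} keeps $k$ weight vectors on $\F$. Let $p_j$ be the weighted distribution of $f(x_t)$ under the $j$th vector. In each round the algorithm chooses a mixed prediction $\alpha$, together with a distribution $q_j(\cdot\mid y)$ on $\{\pm1\}$ for each $j$ and $y$, to minimize
\begin{equation}\label{eq:game}
\max_{z,y}\ \Big[\ell(\alpha,y)-\psi(z,y)-\sum_{j=1}^k\lambda_j\sum_{s=\pm1}\frac{1+sz_j}2\,\ln\frac{q_j(s\mid y)}{p_j(s)}\Big].
\end{equation}
Whenever a comparator does better than the algorithm, its base functions then gain weight. Every function of $f(x_t)\in\{\pm1\}$ is affine, so the update is a Hedge update with a linear loss. The algorithm is therefore a booster whose base learners are $k$ copies of Hedge that report their mean predictions.

\begin{algorithm}[h]
\caption{Boosting at the optimal rate}\label{alg:rate}
\begin{algorithmic}[1]
\REQUIRE Multipliers $\lambda_1,\dots,\lambda_k\ge0$.
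\STATE Let $\tau=1/(4T^2)$, and set $\pi_j(f)=1$ for all $j\in[k]$ and $f\in\F$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE For each $j$, find a distribution $p_j$ with full support on $\{\pm1\}$ such that, for both signs $s$, $p_j(s)\ge e^{-1/T^2}\,\pi_j(\{f:f(x_t)=s\})/\pi_j(\F)$.
\STATE Let $(\alpha,q)$ minimize \eqref{eq:game} subject to $q_j(s\mid y)\ge\tau$ for all $j,s,y$. Predict $a_t\sim\alpha$.
\STATE Observe $y_t$, and multiply each $\pi_j(f)$ by $q_j(f(x_t)\mid y_t)/p_j(f(x_t))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Fix a task, let $1\le\ln M\le T$, and put $\delta=(\ln M)/T$.
\begin{enumerate}[label=(\alph*),nosep]
\item With suitable multipliers, Algorithm~\ref{alg:rate} uses $O(kS\log T)$ bits per round and has
\[R'(T)\ \le\ T\,U(\delta)+2.\]
\item Let $S=k$ if $Z=\{\pm1\}$, and let $S=k\lceil kLT\rceil^2$ otherwise. Suppose that $\kappa\in(0,1)$ and $\ln M\ge32\kappa^{-2}\ln^2(ST^2)$. For every protocol that writes at most $M^{\kappa/4}$ bits in total, there are shards and a sequence of examples and outcomes such that
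\[R'(T)\ \ge\ T\,U((1-\kappa)\delta)-5.\]
\end{enumerate}
\end{theorem}

By concavity, $U((1-\kappa)\delta)-V_\infty\ge(1-\kappa)(U(\delta)-V_\infty)$. Hence, when $\ln M\gg\ln^2T$, the theorem determines both the linear term $V_\infty T$ and the excess over it, the latter up to a factor $1+o(1)$ and an additive constant. When $Z=\{\pm1\}$, the theorem also allows $\psi$ to equal $+\infty$ on some, but not all, pairs $(z,y)$. Such pairs are omitted from \eqref{eq:game}, and the proof is unchanged.

\subsection{The values of several basic tasks}\label{sec:examples}

Except in the fourth example, $\Y=\{\pm1\}$.

\begin{enumerate}
\item \emph{Squared loss and the span.} Let $\Pred=Z=[-1,1]$, $k=1$, $\ell(a,y)=\frac14(a-y)^2$ and $\psi(z,y)=\frac14(Wz-y)^2$, with $W\ge1$. For symmetric $\F$, the comparators are the linear combinations of total weight at most $W$. Clipping $W$ times the sample mean gives $V_N\le W^2/(4N)$. Conversely, if $y$ has mean $W\mu$, the expected excess loss is $\frac14\E(a-W\mu)^2$. Take the squared-cosine prior on $[-s,s]$, where $s=\min\{1/W,N^{-1/4}\}$. The van Trees inequality~\citep{GL95} bounds the excess loss below by $\frac14W^2/(\frac N{1-s^2}+\frac{\pi^2}{s^2})$. Hence
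\[V_N=(1-o(1))\frac{W^2}{4N}\qquad\text{as }N/W^2\to\infty.\]
The bounds in~\citep{BHKL15} are $4/N$ for $W=1$ and $O(W^2\ln N/N)$ in general.

\item \emph{Classification with an edge.} Let $\ell$ be the zero-one loss, $Z=[-1,1]$, $k=1$ and $\psi(z,y)=N\max\{\gamma-yz,0\}$. Then $V_N$ is exactly the error of a majority vote of $N$ coins of mean $\gamma y$, with ties broken at random. The upper bound holds because this error is a nonincreasing, $N$-Lipschitz function of $\gamma$. For the lower bound, take $y$ uniform and $\mu=\gamma y$. This recovers the boost-by-majority bound~\citep{Freund95,BKL15}.

\item \emph{Nonlinear combinations.} Let $\Pred=[-1,1]$ and $\ell(a,y)=\frac12(1-ay)$, which is the expected zero-one loss, and let $\psi(z,y)=\ell(\varphi(z),y)$. Write $\varphi^+$ and $\varphi^-$ for the concave and convex envelopes of $\varphi$. Then \eqref{eq:vinf} gives
\[V_\infty=\tfrac14\max_\mu\big(\varphi^+(\mu)-\varphi^-(\mu)\big).\]
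This vanishes only if $\varphi$ is affine. So a booster that must handle linear losses cannot compete with any nonaffine combination of base functions.

\item \emph{Multi-label prediction.} Let $\Pred=Z^k=\{\pm1\}^k$ and $\psi=\ell$. Given $\mu$, \emph{threshold rounding} draws $\theta$ uniformly from $[-1,1]$ and predicts $a_j=\mathrm{sign}(\mu_j-\theta)$. Its expected loss equals $\env(\mu,y)$ for all $\mu$ if and only if $\ell(\cdot,y)$ is submodular~\citep{Lovasz83}. Thus every family of submodular losses has $V_\infty\le0$. Conversely, suppose the family contains the losses $\mathbf 1[a_j=\pm1]$ and $\mathbf 1[a_i\ne a_j]$, and that $V_\infty\le0$. The first kind forces $\alpha$ in \eqref{eq:vinf} to have mean $\mu$. The second forces the events $\{a_j=1\}$ to be nested. So $\alpha$ is threshold rounding, and every loss in the family is submodular.

\item \emph{Mistake bounds for thresholds.} Let $\ell$ be the zero-one loss and $Z=\{\pm1\}$. Let $\psi(z,y)=0$ if $y$ indicates whether at least $r$ of the $z_j$ equal $1$, and let $\psi(z,y)=\infty$ otherwise. The regret is then the expected number of mistakes on realizable sequences. With $H$ denoting binary entropy in nats, put
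\[c=\Big(2H\big(\tfrac{2r-1}{2k}\big)-H\big(\tfrac rk\big)-H\big(\tfrac{r-1}k\big)\Big)^{-1}.\]
We claim that $U(\delta)=c\delta$ for $\delta\le1/(2c)$. Condition on $w$, and let $p=\Pr[y=1]$. A uniformly random coordinate of $z$ equals $1$ with probability at least $r/k$ if $y=1$, and at most $(r-1)/k$ if $y=-1$. By convexity in the channel and data processing, $\frac1k\sum_jI(z_j;y)$ is at least the information carried by the channel with exactly these two probabilities. That information is concave in $p$ and equals $1/(2c)$ at $p=\frac12$, so it is at least $\min\{p,1-p\}/c$. Hence $\adv\le c\delta$. For equality, take $y$ uniform and $z$ uniform with $r$ or $r-1$ ones, and use $w$ to mix this law with a point mass.

So for $\ln^2T\ll\ln M\ll T$, the optimal mistake bound is $(c+o(1))\ln M$. As $k$ grows, $c\sim k/\ln2$ for disjunctions and $c\sim k^2$ for majorities. Winnow's $O(k^2\ln M)$ bound for majorities~\citep{Littlestone88} therefore has the optimal order among protocols, although halving over all tuples makes at most $k\log_2M$ mistakes.
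\end{enumerate}

\section{Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Convexity follows by mixing laws. Suppose that $\mu'$ differs from $\mu$ only in that $\mu'_j>\mu_j$. Given $z$ with mean $\mu$, reset $z_j$ to $1$ with probability $(\mu'_j-\mu_j)/(1-\mu_j)$. The resulting $z'$ has mean $\mu'$, and $\E\|z'-z\|_1=\mu'_j-\mu_j$. Decreasing a coordinate is symmetric, and the Lipschitz bound follows.

(ii) For each $y$, the risk of a rule is a polynomial in $\mu$ of degree at most $N$. The risks of the deterministic rules form a compact set. A distribution of $(\mu,y)$ affects the payoff only through $\E\env$ and finitely many moments. The game is thus bilinear on two compact convex sets in finite dimension, and the minimax theorem and Carath\'eodory's theorem apply.

(iii) A learner that knows $\mu$ can simulate the coins, so $V_\infty\le V_N$. Conversely, estimate each $\mu_j$ from $\lfloor N/k\rfloor$ tosses, play the optimal $\alpha$ for the estimate, and use (i).

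(iv) If two triples are mixed and the choice is recorded in $w$, then $\adv$ and each $I(u_j;y\mid w)$ mix linearly. This gives concavity. Monotonicity is clear. Now take $(\mu,p)$ optimal in \eqref{eq:vinf}, let $w$ be constant and $y\sim p$, and draw $z$ from the law attaining $\env(\mu,y)$. Each $u_j$ is independent of $y$, and $\adv=V_\infty$. For the upper bound, take any feasible triple and put $\mu=\E[z\mid w]$ and $\mu'=\E[z\mid w,y]$. Then $\E[\psi(z,y)\mid w,y]\ge\env(\mu,y)-L\|\mu'-\mu\|_1$, and Pinsker's inequality gives $\E|\mu'_j-\mu_j|\le\sqrt{2\delta}$. Apply \eqref{eq:vinf} for each value of $w$.
\end{proof}

\subsection{Boosting with a fixed number of calls}

\begin{proof}[Proof of Theorem~\ref{thm:calls}(a)]
Write $R=R(T)$ and $\rho=R/T$. Choose $K=\lceil\rho^{-1/2}\rceil$ and $B=\lceil\rho^{-3/4}\rceil$, and let $m=\lfloor T/B\rfloor$. Since $V_N\ge-\min\psi$, no round contributes more than $V_N+1$ to the regret. The claim therefore holds for arbitrary predictions unless $\rho^{1/4}\le1/(2k)$. In that case $kK\le B$, so the training fits within a block.

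The function $\Phi_y$ in \eqref{eq:moreau} is a Moreau envelope. It is convex and $\beta$-smooth, with gradient $\beta(v-\mu^\star)$, where $\mu^\star$ is the minimizer. For $v\in[-1,1]^k$, Lemma~\ref{lem:basic}(i) gives
\begin{equation}\label{eq:sandwich}
\env(v,y)-\frac{kL^2}{2\beta}\ \le\ \Phi_y(v)\ \le\ \env(v,y).
\end{equation}
Also $\beta|v_j-\mu^\star_j|\le L$, since otherwise moving $\mu^\star_j$ toward $v_j$ would lower the objective. So the updates are valid.

Fix a comparator $f$. Let $(\tilde x_b,\tilde y_b)$ be the pair stored in block $b$, and let $v_b^i$ and $h_b^i$ be the vectors computed when training on it. For the analysis, imagine that the last pair is also used for training. Put $\Phi_b=\Phi_{\tilde y_b}$. The updates to stage $i$ depend only on the stored pairs and on earlier stages, so they are independent of the randomness of stage $i$. Therefore
\[
\E\sum_{b=1}^m\nabla\Phi_b(v_b^{i-1})\cdot\big(h_b^i-f(\tilde x_b)\big)\ \le\ kLR.
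\]
Following~\citep{BHKL15}, let $\Delta_i=\E\sum_b[\Phi_b(v_b^i)-\Phi_b(f(\tilde x_b))]$. The cube has squared diameter $4k$, so smoothness and then convexity give
\begin{align*}
\Delta_i\ &\le\ \Delta_{i-1}+\eta_i\,\E\sum_b\nabla\Phi_b(v_b^{i-1})\cdot(h_b^i-v_b^{i-1})+2\eta_i^2\beta km\\
&\le\ (1-\eta_i)\Delta_{i-1}+\eta_ikLR+2\eta_i^2\beta km.
\end{align*}
Since $\eta_1=1$, induction yields $\Delta_i\le8\beta km/(i+1)+kLR$. Using \eqref{eq:sandwich}, the inequality $\env\le\psi$ and the value of $\beta$, we obtain
\begin{equation}\label{eq:sampled}
\E\sum_{b=1}^m\big[\env(v_b^K,\tilde y_b)-\psi(f(\tilde x_b),\tilde y_b)\big]\ \le\ \frac{4kLm}{\sqrt K}+kLR.
\end{equation}

Now condition on the seeds of the copies and on their updates from the first $b-1$ stored pairs. Let $\mu_b(x)$ be the vector whose $j$th coordinate is the conditional mean of $\sum_i\frac{2i}{K(K+1)}\A^{i,j}(x)$. The coins tossed in round $t$ of block $b$ are conditionally independent, with means $\mu_b(x_t)$. The expected loss in that round is thus at most $\env(\mu_b(x_t),y_t)+V_N$. In a training round, the same bound holds after adding $1$.

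Unrolling the recursion gives $v_b^K=\sum_i\frac{2i}{K(K+1)}h_b^i$. By Jensen's inequality, \eqref{eq:sampled} remains true with $\mu_b(\tilde x_b)$ in place of $v_b^K$. The round stored in block $b$ is uniform and independent of $\mu_b$, so a sum over the block is, in expectation, $B$ times the term for the stored round. Counting also the training rounds and the fewer than $B$ final rounds, we get
\[
R'(T)\ \le\ V_NT+\frac{4kLT}{\sqrt K}+kLBR+mkK+B\ \le\ V_NT+(4kL+2kL+2k+2)\,T\rho^{1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calls}(b)]
We construct a random instance and bound its expected regret. Let $x_t=t$. Independently for each $t$, draw $(\mu_t,y_t)$ from the distribution $\Pi$ of Lemma~\ref{lem:basic}, and then draw $z_t$ from the law attaining $\env(\mu_t,y_t)$. The \emph{planted} functions are $f_j(t)=z_{t,j}$. Their expected comparator loss is $T\,\E_\Pi\env$.

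Put $Q=NT$, $\theta=1/(4kQ^2T)$ and $M=32kQT/\theta$. For each $j$, create $M$ \emph{decoys} of type $j$. Given all the $(\mu_t,y_t,z_t)$, the values of the decoys are independent signs, with mean $\mu_{t,j}$ at example $t$. The list $\F$ consists of the planted functions, the decoys, their negations, and zero.

After $n$ updates $(x_i,g_i)$, the base learner answers each query with a freshly sampled $f\in\F$. The probability of $f$ is proportional to $\exp(-\eta\sum_ig_if(x_i))$, where $\eta=\max\{n,T\}^{-1/2}$. This is Hedge, and its regret is $O(\sqrt{\max\{n,T\}}\ln|\F|)$~\citep{CL06}. In the \emph{null run}, the functions $\pm f_j$ are removed from the list that Hedge uses. We fix the random bits of the booster throughout.

\emph{Step 1: the null run is a coin game.} Consider round $t$, and condition on all the variables associated with earlier examples and earlier rounds. Before the prediction, there are at most $N$ updates on $x_t$. They change each Hedge weight by a factor between $e^{-N/\sqrt T}$ and $e^{N/\sqrt T}$. Ignoring their contributions therefore changes each sampling distribution by at most $2N/\sqrt T$ in total variation, and changes the expected loss of the round by at most $2N^2/\sqrt T$.

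Once these contributions are ignored, Hedge chooses its functions using only the conditioned variables and the earlier answers. Each answer is either determined by the conditioning, or repeats an earlier answer up to sign, or is, up to sign, a fresh toss of one of the coins $\mu_{t,j}$. The prediction is then the output of an $N$-coin rule. By Lemma~\ref{lem:basic}(ii), the total expected loss in the null run is at least $T(\E_\Pi\env+V_N)-2N^2\sqrt T$.

\emph{Step 2: Hedge does not select a planted function.} Condition on all the $(\mu_t,y_t)$. At each call, Hedge gives $f$ the weight $e^{\ip vf}$, for a vector $v\in\R^T$ that is determined by the earlier answers and has $\|v\|_1\le Q$. In the null run all answers lie in $\{-1,0,1\}$. So all these vectors and their negations belong to a fixed set $\mathcal V$ of size at most $3^Q$.

For $v\in\mathcal V$ and a decoy $u$ of type $j$, let $s=s(v,j)$ be the largest number such that $\Pr[\ip vu\ge s]\ge\theta$. Then $\Pr[\ip vu>s]\le\theta$. By the Chernoff bound, except with probability $k3^Qe^{-\theta M/8}\le1/T$, every pair $(v,j)$ has at least $\theta M/2$ decoys of type $j$ with $\ip vu\ge s(v,j)$.

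Rounding each value of $f_j$ produces a function with the same law as $u$. Jensen's inequality therefore gives
\[
\Pr[\ip v{f_j}>s+1]\ \le\ \E(\ip v{f_j}-s)_+\ \le\ \E(\ip vu-s)_+\ \le\ 2Q\theta.
\]
The null run is conditionally independent of the planted functions. So, except with probability $2kQ\cdot2Q\theta=1/T$, every vector $v$ that it uses satisfies $\ip{\pm v}{f_j}\le s(\pm v,j)+1$ for all $j$. When both good events hold, at every call each of the $2k$ functions $\pm f_j$ has at most $2e/(\theta M)$ times the total weight of the other functions.

The real run can be coupled to follow the null run until Hedge first selects some $\pm f_j$. The two runs differ with probability at most $2/T+4ekQ/(\theta M)\le3/T$, so their expected losses differ by at most $3$. Combining this with Step 1, and fixing an instance that is at least as bad as the average, proves the claim.
\end{proof}

\subsection{The optimal rate}

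\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Extend $U$ to allow a separate information budget for each coordinate. The extension is concave and nondecreasing, by the mixing argument of Lemma~\ref{lem:basic}(iv). Let $\lambda\ge0$ be a supergradient at $(\delta,\dots,\delta)$, and put $u_0=U(\delta)-\delta\|\lambda\|_1$. Taking $w$ constant, we see that every finitely supported law of $(y,z)$ satisfies
\begin{equation}\label{eq:lagrange}
\min_a\E\,\ell(a,y)-\E\,\psi(z,y)-\sum_j\lambda_jI(u_j;y)\ \le\ u_0.
\end{equation}
A point mass shows that $u_0\ge-\min\psi$, while $U(\delta)\le1-\min\psi$. Hence $\|\lambda\|_1\le1/\delta\le T$.

We claim that the minimum of \eqref{eq:game} is at most $u_0+1/T$, whatever the $p_j$ are. Identify $\alpha$ with its vector of losses. The bracket in \eqref{eq:game} is then continuous and convex in $(\alpha,q)$, which ranges over a compact convex set. By the minimax theorem, it suffices to respond to a given finitely supported law of $(y,z)$. Choose the best prediction for that law, and set $q_j(s\mid y)=(1-2\tau)\Pr[u_j=s\mid y]+\tau$. Then
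\[
\E\ln\frac{q_j(u_j\mid y)}{p_j(u_j)}\ \ge\ I(u_j;y)+\mathrm{KL}(u_j\,\|\,p_j)+\ln(1-2\tau)\ \ge\ I(u_j;y)-\frac1{T^2},
\]
and the claim follows from \eqref{eq:lagrange}.

In each round, the total weight $\pi_j(\F)$ is multiplied by at most $e^{1/T^2}\sum_sq_j(s\mid y_t)=e^{1/T^2}$. So at the end, $\ln\pi_j(f)\le\ln M+1/T$ for every $f\in\F$. The sum over $s$ in \eqref{eq:game} is affine in $z_j$. If we evaluate it at $z_j=f_j(x_t)$ and $y=y_t$, with $f_j\in\CH(\F)$, and add over $t$, we obtain a convex combination of the final values $\ln\pi_j(f)$. Therefore
\[
R'(T)\ \le\ Tu_0+1+\|\lambda\|_1(\ln M+1/T)\ \le\ T\,U(\delta)+2.
\]

Finally, to compute the $p_j$ it is enough for each owner to announce, for each $j$ and $s$, the logarithm of the weight of its functions with $f(x_t)=s$, to accuracy of order $T^{-2}$. This logarithm is either $-\infty$ or lies between $T\ln\tau$ and $\ln M+1$. So $O(\log T)$ bits suffice for each announcement.
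\end{proof}

For the lower bound we plant one function in each shard. The next lemma shows that a short protocol cannot detect this, however strongly the planted functions depend on one another.

\begin{lemma}\label{lem:hide}
Let $D_1,\dots,D_S$ be distributions on finite sets. In the null experiment, owner $i$ holds $m$ samples from $D_i$, and all samples are independent. In the planted experiment, for each $i$, an independently and uniformly chosen sample of owner $i$ is replaced by $G_i$. The $G_i$ have an arbitrary joint law, independent of the rest, and $G_i$ has density $\Lambda_i$ with respect to $D_i$. Consider a deterministic protocol that writes at most $C$ bits. For every $\Gamma>0$, the total variation distance between its transcripts in the two experiments is at most
\[\sum_{i=1}^S\Pr[\Lambda_i(G_i)>\Gamma]+\sqrt{2\Gamma SC/m}.\]
\end{lemma}

\begin{proof}
The inputs that produce a given transcript form a product $E_1\times\dots\times E_S$. Let $e_i$ be the null probability of $E_i$, and consider only transcripts for which every $e_i$ is positive. Let $\chi_i$ be the density, with respect to $D_i$, of a uniformly chosen sample of owner $i$ in the null experiment conditioned on $E_i$. By Bayes' rule, the planted probability of the transcript is
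\begin{equation}\label{eq:rect}
\Big(\prod_ie_i\Big)\,\E\prod_i\chi_i(G_i)\ \ge\ \Big(\prod_ie_i\Big)\Big(1-\sum_i\E(1-\chi_i(G_i))_+\Big).
\end{equation}
Conditioning on $E_i$ produces a law whose relative entropy from $D_i^m$ is $\ln(1/e_i)$. Relative entropy from a product measure is superadditive over coordinates, and it is convex. Hence $\E_{D_i}[\chi_i\ln\chi_i]\le\ln(1/e_i)/m$. Since $x\ln x-x+1\ge\frac12(1-x)_+^2$, it follows that $\E_{D_i}(1-\chi_i)_+^2\le2\ln(1/e_i)/m$. Also $\E_{D_i}[\Lambda_i^2\mathbf 1[\Lambda_i\le\Gamma]]\le\Gamma$. By the Cauchy--Schwarz inequality,
\[
\E(1-\chi_i(G_i))_+\ \le\ \Pr[\Lambda_i(G_i)>\Gamma]+\sqrt{2\Gamma\ln(1/e_i)/m}.
\]
By \eqref{eq:rect}, the total variation distance is at most the sum of these bounds over $i$, averaged over the null transcript. The null average of $\sum_i\ln(1/e_i)$ is the entropy of the transcript, which is at most $C$. One more application of the Cauchy--Schwarz inequality completes the proof.
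\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Choose a triple with $I_j:=I(u_j;y\mid w)\le(1-\kappa)\delta$ for all $j$, and with advantage at least $U((1-\kappa)\delta)-1/T$. Draw $T$ independent copies $(w_t,y_t,z_t)$, and let $x_t=t$. Assign $S/k$ shards to each type $j\in[k]$. Each shard holds $m=\lfloor M/S\rfloor\ge M/(2S)$ functions.

In the null experiment, the value at $t$ of each function of type $j$ is drawn independently from the law of $u_j$ given $w=w_t$. The shards and the past outcomes are then independent of $y_t$ given $w_t$. So the expected loss of any protocol is at least $T\,\E\min_a\E[\ell(a,y)\mid w]$.

In the planted experiment, a random function in each shard of type $j$ is replaced by an independent rounding of $(z_{t,j})_{t\le T}$. Let $f_j\in\CH(\F)$ be the average of the planted functions of type $j$. If $Z=\{\pm1\}$, then $f_j(t)=z_{t,j}$. Otherwise $\E|f_j(t)-z_{t,j}|\le1/(kLT)$. In both cases the expected comparator loss is at most $T\,\E\psi(z,y)+1$. It now suffices to show that the transcripts in the two experiments are within $3/T$ in total variation, on average over $(w_t,y_t)_{t\le T}$.

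Condition on $(w_t,y_t)_{t\le T}$ and on the random bits of the protocol. Apply Lemma~\ref{lem:hide} with $C=M^{\kappa/4}$ and $\Gamma=M/(4S^2CT^2)$. The square root is then at most $1/T$. It remains to bound the tail probabilities, averaged over the conditioning. For a shard of type $j$, the variable $\ln\Lambda_i(G_i)$ is a sum of $T$ independent copies of
\[
\xi=\ln\frac{\Pr[u_j\mid w,y]}{\Pr[u_j\mid w]},\qquad\text{where }\ \E\xi=I_j\ \text{ and }\ \E e^{-\xi}\le1.
\]
Let $b=\ln(ST^2)>1$. The event $\xi>b$ requires $\Pr[u_j\mid w]<e^{-b}$. Since $u_j$ is binary, this event has probability at most $e^{-b}$.

Put $\xi'=\min\{\xi,b\}$, $s=\kappa/(2(2+b))$ and $\phi(x)=e^{-x}-1+x$. We have $x^2\le(2+b)\phi(x)$ for $x\le b$. Indeed, $\phi(x)\ge x^2/2$ for $x\le0$, and $\phi(x)\ge x^2/(2+x)$ for $x\ge0$. Moreover $s\xi'\le1$, $\phi(\xi')\le\phi(\xi)$ and $\E\phi(\xi)\le I_j$. Using $e^x\le1+x+x^2$ for $x\le1$, we get
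\[
\E e^{s\xi'}\ \le\ 1+sI_j+s^2(2+b)I_j\ \le\ \exp\big(s(1-\kappa/2)\delta\big).
\]
By Markov's inequality, the sum of the $T$ truncated variables exceeds $(1-\kappa/2)\ln M+b/s$ with probability at most $e^{-b}$. The hypothesis on $M$ gives $\frac\kappa4\ln M\ge8b^2/\kappa\ge b/s+2b$. Therefore
\[
\ln\Gamma\ \ge\ (1-\kappa/4)\ln M-2b\ \ge\ (1-\kappa/2)\ln M+b/s.
\]
The tail probabilities in Lemma~\ref{lem:hide} thus add up to at most $S(T+1)e^{-b}\le2/T$, as required. The expected regret in the planted experiment is at least $T\,U((1-\kappa)\delta)-1-1-3$, and some instance attains this bound.
\end{proof}

\section{A variant: boosting with the source code}\label{sec:code}

So far, information about $\F$ has been expensive to obtain. We now give the booster the entire program of a deterministic base learner, and require only that it run in time polynomial in $T$. For this purpose we assume that $\ell$ can be evaluated efficiently. We use the sparse learning parity with noise (LPN) assumption over prime fields~\citep{Alekhnovich03,DIJL23}, in the following form.

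\begin{assumption}\label{ass:lpn}
For every prime $q$ there are constants $\gamma,\nu\in(0,1)$ with the following property. Let $\sigma\in\Fq^n$ be uniform. A sample consists of random distinct indices $t_1,t_2,t_3\in[n]$, random nonzero coefficients $c_1,c_2,c_3\in\Fq$, and a value $b\in\Fq$. This value equals $\sum_ic_i\sigma_{t_i}$ with probability $1-\nu$, and is uniform otherwise. Circuits of polynomial size have advantage $o(1)$ in distinguishing $n^{1+\gamma}$ such samples from samples in which every $b$ is uniform.
\end{assumption}

\begin{theorem}\label{thm:code}
Under Assumption~\ref{ass:lpn}, for every task and every $\epsilon>0$ there is a $c>0$ with the following property. For every polynomial-time booster and all large $T$, there are a class $\F$ of $k$ functions, a deterministic base learner for $\F$, and a sequence of examples and outcomes, such that
\[R(T)\le T^{1-c}\qquad\text{and}\qquad R'(T)\ge(V_\infty-\epsilon)T.\]
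The program of the base learner has size and running time polynomial in $T$, and is given to the booster.
\end{theorem}

\begin{proof}
The program will contain hints that reveal $f_j$ to anyone who holds a vector correlated with its centered version, and that look random to everyone else.

\emph{The instance.} Let $(\mu^\star,p)$ attain the maximum in \eqref{eq:vinf}. For a large enough prime $q$, there are a vector $\mu$ and maps $\theta_y:\Fq\to Z^k$ with two properties: each $\theta_y$ has average exactly $\mu$, and the average of $\psi(\theta_y(\cdot),y)$ is at most $\env(\mu^\star,y)+\epsilon/2$. To see this, round the probabilities in the laws attaining $\env(\mu^\star,y)$ to multiples of $1/q$, and round $\mu^\star$ to a point $\mu$ of the grid $\{-1+2i/q:0\le i\le q\}^k$. The averages can then be corrected by changes of total size $O(1)$ to the values of $\theta_y$. All of this costs $O(1/q)$.

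Let $n=T$, $\X=[n]$ and $x_t=t$. Draw the $y_t$ independently from $p$, and define $(f_1(t),\dots,f_k(t))=\theta_{y_t}(\sigma_t)$. Put $h_j=(f_j-\mu_j)/2\in[-1,1]^n$ and $\omega=e^{2\pi\mathrm i/q}$. Since $\theta_{y_t}$ has average $\mu$, we can write
\[h_j(t)=\sum_{c\ne0}\hat h_{j,t}(c)\,\omega^{c\sigma_t},\]
where the Fourier coefficients are determined by $y_t$ and have modulus at most $1$.

Divide $n^{1+\gamma}$ LPN samples equally among the indices $j\in[k]$. Turn each sample for $j$ into a \emph{hint} $(t_1,t_2,t_3,s)$, where $s$ is a random sign with mean $\mathrm{Re}\big(\omega^b\prod_i\hat h_{j,t_i}(c_i)\big)$. Averaging over the coefficients and the noise gives
\[\E[s\mid t_1,t_2,t_3,\sigma,y_1,\dots,y_n]=\frac{1-\nu}{(q-1)^3}\,h_j(t_1)h_j(t_2)h_j(t_3).\]
Let $H_j(g,g',g'')$ be $\frac{(q-1)^3}{1-\nu}$ times the average of $s\,g(t_1)g'(t_2)g''(t_3)$ over the hints for $j$. In this proof, inner products are normalized: $\ip gh=\frac1n\sum_tg(t)h(t)$. With probability $1-o(1)$, for all $j$ and all $g,g',g''\in[-1,1]^n$,
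\begin{equation}\label{eq:tensor}
\big|H_j(g,g',g'')-\ip g{h_j}\ip{g'}{h_j}\ip{g''}{h_j}\big|\ \le\ \zeta^4,\qquad\text{where }\zeta=\Theta(n^{-\gamma/8}).
\end{equation}
This follows from Hoeffding's inequality and a union bound over the $8^n$ triples of sign vectors, which suffice by multilinearity. Requiring distinct indices changes the mean by only $O(1/n)$.

\emph{The base learner.} Its program contains only $\mu$, the hints, and fixed parameters. Assume \eqref{eq:tensor}, fix $j$, and suppose first that no example is repeated. Let $g\in[-1,1]^n$ record the updates received so far, with zeros at unseen examples. The learner answers $\mu_j$ until $|H_j(g,g,g)|\ge\zeta^3$. Up to and including the update that triggers this condition, \eqref{eq:tensor} gives $|\ip g{h_j}|\le2\zeta+1/n$. So the regret to $f_j$, which equals $-2n\ip g{h_j}$, is $O(\zeta n)$.

At that point the learner freezes $g$ and puts $\rho=H_j(g,g,g)^{1/3}$. It computes the vector $\tilde h$ for which $\ip{\cdot}{\tilde h}=H_j(g,g,\cdot)/\rho^2$. By \eqref{eq:tensor}, $|\ip g{h_j}^3/\rho^3-1|\le\zeta$, and hence $|\ip g{h_j}^2/\rho^2-1|\le\zeta$. Applying \eqref{eq:tensor} again gives $|\ip{g'}{\tilde h-h_j}|\le2\zeta$ for all $g'\in[-1,1]^n$. In other words, $\|\tilde h-h_j\|_1\le2\zeta n$. From then on, the learner answers $\mu_j+2\tilde h(x)$, clipped to $[-1,1]$. This adds at most $4\zeta n$ to its regret.

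To handle repetitions, let $D=\lceil\zeta^{-2/3}\rceil$. For $i\le D$, send the $i$th occurrence of each example to the $i$th of $D$ instances of this learner. Send later occurrences to a separate copy of online gradient descent~\citep{Zinkevich03} for each example. At most $T/D$ examples get that far, so the total regret is $O(D\zeta T+T/\sqrt D)=O(\zeta^{1/3}T)$. Finally, average the learners for $j=1,\dots,k$ using Hedge weights. The result is deterministic and has $R(T)=O(T^{1-\gamma/24})$.

\emph{The booster.} Given the samples, one can draw the outcomes, compute the hints, run the booster and evaluate its average loss, all in polynomial time and without knowing $\sigma$. If every $b$ is uniform, the signs $s$ are uniform, so the program is independent of the outcomes. The expected average loss is then at least $\min_a\E_p\,\ell(a,y)$. By Assumption~\ref{ass:lpn}, it is at most $o(1)$ smaller for true samples. The comparator has expected average loss at most $\E_p\,\env(\mu^\star,y)+\epsilon/2$. So the expected regret is at least $(V_\infty-\epsilon/2-o(1))T$. Instances that violate \eqref{eq:tensor} contribute $o(T)$ to this expectation. Hence some instance satisfying \eqref{eq:tensor} has the claimed regret.
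\end{proof}

\section{Conclusions and Future Work}

For any task, the power of online boosting is described by two one-round problems. The coin game gives the limiting average regret for each number of calls, and the information function gives the regret at a finite horizon. They share the limit $V_\infty$. Protocols with little communication cannot improve on this limit, and under sparse LPN neither can efficient boosters that read the code of the base learner.

Several questions remain. The lower-order terms in Theorem~\ref{thm:calls} do not match, and a formula that is sharp in $N$ and $T$ together would unify our first two theorems. We have treated the task as fixed, and have not studied the cost of solving the one-round problems when $k$ is large. Finally, the class in Theorem~\ref{thm:code} depends on the horizon. It would be interesting to obtain the same conclusion, from standard assumptions, for a single efficiently learnable class at all polynomial horizons.

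\end{document}
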